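# OPEN SETS OF EIGENVALUES IN 3D ELECTROMAGNETIC SCATTERING BY LAYERED DIELECTRIC BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume singular integral operator of electromagnetic scattering by an isotropic body with Hölder-continuous permittivity is considered. Its essential spectrum is the range of the permittivity, and its static spectrum is known to lie in the convex envelope of this range. It is shown that this bound can be attained when the range is only the boundary of the envelope. A smooth convex closed curve through the point 1 is the range of a Lipschitz radial permittivity whose static spectrum is the whole envelope if and only if the curve is not a circle. All interior points are then eigenvalues, although the operator is Fredholm of index zero there. Passive layered balls with an open set of eigenvalues are also constructed for any one prescribed positive wavenumber. For layered balls, the spectrum is proved to converge in the Hausdorff metric in the low-frequency limit exactly when the static operator has no open set of eigenvalues outside its essential spectrum. In particular, this convergence can fail.

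**1. Introduction.** Iterative solution of three-dimensional scattering problems relies on information about the spectrum of the volume integral operator. Let an isotropic body $Q$ have a relative permittivity $\varepsilon$ that is Hölder-continuous in the whole space and equals 1 outside $Q$. At wavenumber $k$ the operator acts in $\mathbf L_2(Q)$ by

$$\hat A(k)\mathbf E=\mathbf E-(k^2+\operatorname{grad}\operatorname{div})\int_Q(\varepsilon(y)-1)\mathbf E(y)\frac{e^{ik|x-y|}}{4\pi|x-y|}\,dy. \tag{1.1}$$

Budko and Samokhin [1] showed that its essential spectrum is the range $\sigma_1$ of $\varepsilon$. Homogeneous bodies with a sharp boundary were studied in [4, 11], and a related operator with a real coefficient in [5]. Samokhin, Shestopalov, and Kobayashi proved that the spectrum of $\hat A(0)$ lies in the convex envelope of $\sigma_1$ [12, Theorem 5.3]. They also stated that the spectrum of $\hat A(k)$ converges to that of $\hat A(0)$ as $k\to0$ [12, Lemma 5.1].

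The spectrum is usually pictured as $\sigma_1$ together with isolated eigenvalues. By the analytic Fredholm theorem, this picture is correct in the unbounded component of $\mathbb C\setminus\sigma_1$. However, in the main example of [12], a layered ball, $\sigma_1$ is the contour of a triangle. Call a bounded component of $\mathbb C\setminus\sigma_1$ a *hole*. The same theorem leaves two possibilities for a hole: either the spectrum in it is discrete, or the hole is *filled*, that is, all its points are eigenvalues. If holes were never filled, the bound of [12] could be sharpened to "$\sigma_1$ and a countable subset of its envelope", and convergence as $k\to0$ would follow.

We show that this improvement is impossible. The interior of any smooth convex curve through 1, other than a circle, is a filled hole of $\hat A(0)$ for a layered ball whose Lipschitz permittivity takes values only on that curve. For layered balls the circle is a true exception. The medium is passive when the curve lies in the closed upper half-plane. The filled region disappears at every sufficiently small $k>0$, so Lemma 5.1 of [12] is false if convergence is understood in the Hausdorff metric.

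Open sets of eigenvalues with index zero are known in other settings, notably in Seeley's example of an elliptic operator [13]. Discontinuity of the spectrum is classical for shift operators [7, Ch. IV, §3]. On the other hand, a scalar Toeplitz operator of index zero is always invertible [2]. We know of no earlier example of a filled hole for (1.1), where the only freedom is one scalar coefficient.

In our construction the permittivity runs many times around the curve inside a thin shell. The speed of this motion serves as a control, which must produce a resonance for all spectral parameters at once. This viewpoint comes from ensemble control [8]. The use of periodic motions to compensate for an irreversible drift is standard in geometric control [6].

In Section 2 we prove two lemmas on Cauchy integrals. In Section 3 we solve an auxiliary control problem. In Section 4 we reduce the eigenvalue problem for a layered ball to ordinary differential equations, and in Section 5 we relate these equations to the control problem. Section 6 contains the theorems on the spectrum, and Section 7 discusses them.

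**2. Cauchy integrals with real densities.** In Sections 2, 3, and 5, $J$ is a smooth (regular, $C^\infty$) Jordan curve with interior $\Omega$. We assume that $J$ is not a circle and that 1 is not an interior point of its convex envelope.

Let $\Psi$ map the exterior of the unit disk conformally onto the exterior of $J$, with $\Psi(\infty)=\infty$. The parametrization $\gamma(s)=\Psi(e^{2\pi is})$ is smooth and $\gamma'\ne0$ [10, Ch. 3]. Put

$$m=\int_0^1\gamma(s)\,ds,\qquad b(\lambda)=m-\lambda,\qquad u(\lambda)=1-\lambda .$$

The point $m$ is interior to the convex envelope, so $m\neq1$.

Let $\mathcal A$ be the Banach algebra of functions holomorphic in $\Omega$ and of class $C^{1/2}$ on $\overline\Omega$, with norm $\|\cdot\|$. Let $W$ be the space of real 1-periodic $C^{1/2}$ functions with mean zero. A sequence in either space *converges boundedly* if it is bounded in norm and converges uniformly. By the Plemelj–Privalov theorem [9], the operator

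$$\mathcal Cw(\lambda)=\int_0^1\frac{w(s)\,ds}{\gamma(s)-\lambda},\qquad\lambda\in\Omega,$$

is bounded from periodic $C^{1/2}$ functions to $\mathcal A$. Moreover $\mathcal C1=0$, because $1/(\Psi-\lambda)$ is holomorphic outside the unit disk and vanishes at infinity.

The first lemma is a classical representation (cf. [9]).

LEMMA 2.1. *The map $\mathcal C:W\to\mathcal A$ is an isomorphism of real Banach spaces. Its inverse $\mathcal R$ preserves bounded convergence.*

*Proof.* For $w\in W$, the potential $U_w=\int_0^1w\log|\gamma-\lambda|\,ds$ is continuous, harmonic off $J$, and zero at infinity. In $\Omega$ it satisfies $2\partial_\lambda U_w=-\mathcal Cw$. If $\mathcal Cw=0$, then $U_w$ is constant on $\overline\Omega$, hence everywhere, and $w=0$.

Given $c\in\mathcal A$, let $U=-\operatorname{Re}\int c\,d\lambda$ in $\Omega$. Extend $U$ continuously to a bounded harmonic function outside $J$. By Kellogg's theorem, $U$ is $C^{1,1/2}$ up to $J$ from both sides. Thus $\Delta U=\Delta U_w$ for a real $C^{1/2}$ density $w$, whose mean is zero because $U$ is bounded. By Liouville's theorem $U-U_w$ is constant, so $\mathcal Cw=c$.

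If $c_n\to c$ boundedly, the functions $\mathcal Rc_n$ are bounded in $W$. Every uniform limit point $w$ lies in $W$ and satisfies $\mathcal Cw=c$. The Arzelà–Ascoli theorem gives the last assertion. ∎

Define a real-linear functional $\mu:\mathcal A\to\mathbb C$ by $\mu(c)=\int_0^1\gamma\,\mathcal Rc\,ds$. For every real periodic $C^{1/2}$ function $w$ we have $\mathcal R\mathcal Cw=w-\int_0^1w\,ds$, and hence

$$\mu(\mathcal Cw)=\int_0^1(\gamma-m)w\,ds. \tag{2.1}$$

Write $P\equiv P'$ if $P-P'\in b\mathcal A$. If $w$ vanishes near the points, if any, where $\gamma=m$, then

$$\mathcal Cw=\int_0^1\frac{w\,ds}{\gamma-m}-b\,\mathcal C\Big(\frac w{\gamma-m}\Big)\equiv\int_0^1\frac{w\,ds}{\gamma-m}. \tag{2.2}$$

The next lemma is the only step of the construction that fails for a circle.

LEMMA 2.2. *Let $P_1,P_2\in\mathcal A$ and $P_j\equiv p_j$, where $p_1,p_2$ are nonzero constants. Then the map*

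$$\mathcal A\times\mathcal A\ni(c,q)\mapsto P_1c-P_2\,\mu(c)+bq\in\mathcal A$$

*has a bounded real-linear right inverse that preserves bounded convergence.*

*Proof.* Absorbing multiples of $b$ into $bq$, we may take $P_j=p_j$. For $c=\mathcal Cw$, with real $w$ as in (2.2),

$$p_1c-p_2\mu(c)\equiv\int_0^1\Big(\frac{p_1}{\gamma-m}-p_2(\gamma-m)\Big)w\,ds .$$

These integrals form a real subspace of $\mathbb C$. Suppose that it is proper. Then, for some real $\theta$, the curve $x=(\gamma-m)\sqrt{p_2/p_1}$ satisfies $\operatorname{Im}\big(e^{i\theta}(x-1/x)\big)=0$ away from the origin. For $x=\rho e^{i\vartheta}$ this reads

$$\sin\theta\,(\rho^2-1)\cos\vartheta+\cos\theta\,(\rho^2+1)\sin\vartheta=0 .$$

If $\cos\theta\neq0$, there are exactly two opposite solutions for each $\rho>0$, depending continuously on $\rho$. Together with the origin they form a set homeomorphic to a line, which contains no Jordan curve. If $\cos\theta=0$, the set is the union of the unit circle and the imaginary axis, and the only smooth Jordan curve in it is the circle. Both cases contradict our assumption.

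Hence there are two pairs $(c,q)$ with images $1$ and $i$. For $X\in\mathcal A$, the pair $(X/p_1,0)$ has image $X-p_2\mu(X/p_1)$. Adding a real combination of the two pairs cancels the constant. This defines the right inverse, and its continuity properties follow from Lemma 2.1. ∎

**3. Auxiliary control problem.** We use the following terminology.

DEFINITION. *A control is a smooth function $c:[0,T]\to\mathcal A$, with $T$ a positive integer, that vanishes near both endpoints. It is admissible if $|\mathcal Rc(t)|\le1/2$ everywhere for all $t$.*

Consider the system

$$f'=c\,g,\qquad g'=\big(b+\mu(c)\big)f \tag{3.1}$$

for $\mathcal A$-valued functions of $t$. Let $M[c]$ be its transfer matrix from $0$ to $T$, and put

$$D[c]=g(T)+uf(T),\qquad\text{where } (f,g)(0)=(1,u).$$

Concatenation of controls multiplies the transfer matrices. If $(f,g)$ solves (3.1), then $(f,-g)(T-t)$ solves the system with the reversed control $c(T-t)$. The transfer matrix of the reversed control is therefore

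$$M^r=\operatorname{diag}(1,-1)\,M^{-1}\operatorname{diag}(1,-1). \tag{3.2}$$

PROPOSITION 3.1. *There is an admissible control with $M[c]=\operatorname{diag}(i,-i)$ for all $\lambda\in\Omega$.*

PROPOSITION 3.2. *There are controls $c_X$, $X\in\mathcal A$, on a common interval, which are admissible for small $\|X\|$ and satisfy*

$$D[c_X]=X+O(\|X\|^2). \tag{3.3}$$

*They have the form $c_X=c_*+\sum_{j=0}^2\pi_j(t)d_j(X)$, where the $\pi_j$ are smooth real functions and the $d_j$ are bounded real-linear maps preserving bounded convergence.*

*Proof of Proposition 3.1.* Let $\varphi:[0,1]\to\mathcal A$ be smooth, small, and zero near the endpoints. For each $t$, the real-linear equation

$$\nu=\mu\big(\varphi'+(b+\nu)\varphi^2\big) \tag{3.4}$$

has a unique solution $\nu(t)\in\mathbb C$. Take $c=\varphi'+(b+\nu)\varphi^2$, so that $\mu(c)=\nu$. The substitution $F=f-\varphi g$ turns (3.1) into

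$$F'=-(b+\nu)\varphi F,\qquad g'=(b+\nu)(F+\varphi g).$$

Thus $M[c]$ is lower triangular with diagonal $(e^{-H},e^H)$, where $H=\int_0^1(b+\nu)\varphi\,dt$.

We next make $H$ an imaginary constant. Choose real $\alpha,\beta,\eta\in C_0^\infty(0,1)$ with

$$\int\alpha=\int\beta=0,\qquad\int\alpha'\beta=\int\eta=1 .$$

Let $c_1=\mathcal Cw_1$, where $w_1$ is a narrow nonnegative bump near a point at which $\gamma\ne m$. By (2.1) and (2.2), $\mu(c_1)\neq0$ and $c_1$ is congruent to a nonzero constant. Set

$$\varphi=\delta(\alpha c_1+\beta c_2)+\delta^2\eta q,\qquad c_2,q\in\mathcal A .$$

By (3.4), $\nu/\delta$ is a smooth function of $(\delta,c_2,q)$ near $\delta=0$, where it equals $\alpha'\mu(c_1)+\beta'\mu(c_2)$. Hence

$$\delta^{-2}H=bq+\int_0^1\frac\nu\delta\,\frac\varphi\delta\,dt$$

is also smooth, and at $\delta=0$ it equals $\mu(c_1)c_2-c_1\mu(c_2)+bq$. Compose with the right inverse from Lemma 2.2 and apply the implicit function theorem. For all small $\delta$ we obtain $c_2,q$, bounded as $\delta\to0$, such that $H=i\delta^2$.

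Take $\delta^2=\pi/(6n)$, with $n$ so large that the control, which is $O(\delta)$, is admissible. Repeating it $n$ times and using (3.2), we realize the matrices

$$M=\begin{pmatrix}\omega^{-1}&0\\y&\omega\end{pmatrix},\qquad M^r=\begin{pmatrix}\omega&0\\y&\omega^{-1}\end{pmatrix},\qquad\omega=e^{i\pi/6},$$

with some $y\in\mathcal A$. The Cayley–Hamilton theorem gives $M^6=-I$. Since $\omega^2+\omega^{-2}=1$,

$$M^5M^rM^5=M^{-1}M^rM^{-1}=\begin{pmatrix}\omega^3&0\\y(1-\omega^2-\omega^{-2})&\omega^{-3}\end{pmatrix}=\begin{pmatrix}i&0\\0&-i\end{pmatrix}.\qquad∎$$

*Proof of Proposition 3.2.* Concatenate a small control $d$ on $[0,1]$, the control of Proposition 3.1, and the zero control on a unit interval. For the resulting control,

$$D=i\big((u+b)f(1)-g(1)\big).$$

When $d=0$, the solution on $[0,1]$ is $f=1$, $g=g_0:=u+tb$. In general, $g_0f-g$ vanishes at $t=0$ and has derivative $d\,g_0g-\mu(d)f$. Consequently,

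$$D=i\int_0^1\big(d\,g_0^2-\mu(d)\big)dt+O\big(\max_t\|d(t)\|^2\big).$$

Choose real $\pi_j\in C_0^\infty(0,1)$ with $\int t^n\pi_j\,dt=\delta_{nj}$ for $n,j=0,1,2$. Take

$$d=\sum_{j=0}^2\pi_jd_j,\qquad d_1=\frac q{2(1-m)},\qquad d_2=-\frac q{1-m}.$$

Since $u-b=1-m$, the integral equals $u^2d_0-\mu(d_0)+bq$. Here $u^2\equiv(1-m)^2\neq0$. Lemma 2.2 supplies $(d_0,q)$ for which the integral equals $-iX$. ∎

**4. Scattering by a layered ball.** From now on $Q$ is the unit ball. A *layered ball* is a medium with Hölder-continuous permittivity $\varepsilon=\varepsilon(r)$, $r=|x|$, equal to 1 for $r\ge1$.

The operator $\hat A(k)$ is an entire function of $k$, and $\hat A(k)-\hat A(0)$ is compact. The operator $\hat A(k)-\lambda$ is Fredholm exactly when $\lambda\notin\sigma_1$ [1; 12, Section 5].

Since $\hat A(k)$ commutes with rotations and reflections, it preserves the orthogonal decomposition of $\mathbf L_2(Q)$ into radial fields, transverse electric fields, and the transverse magnetic subspaces $V_l$, $l\ge1$. The space $V_l$ is spanned by fields $e_1(r)Y\mathbf n+e_2(r)\nabla_SY$. Here $\mathbf n=x/r$, $Y$ is a spherical harmonic of degree $l$, and $\nabla_S$ is the gradient on the unit sphere. On radial fields, which are gradients, $\hat A(0)$ is multiplication by $\varepsilon$. On transverse electric fields, which are tangential and divergence-free, it is the identity.

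For $\lambda\notin\sigma_1$, the index of $\hat A(k)-\lambda$ on any orthogonal sum of these subspaces is zero. Indeed, $\hat A=I+\hat T(\varepsilon-1)$, where $\hat T$ is symmetric for the bilinear form $\int\mathbf E\cdot\mathbf F\,dx$. The commutator of the singular integral operator $\hat T$ with the continuous function $\varepsilon$ is compact. Thus $\hat A-\lambda$ and its transpose have indices that are both equal and opposite.

Let $k$ be real and $\lambda\notin\sigma_1$, and put $a=\varepsilon-\lambda$, $u=1-\lambda$. The equation $\hat A(k)\mathbf E=\lambda\mathbf E$ is the homogeneous scattering problem with permittivity $a/u$ [12, Section 5]. For $k\ne0$ it means that $\operatorname{curl}\operatorname{curl}\mathbf E=k^2(a/u)\mathbf E$, with the radiation condition corresponding to $e^{ikr}$. For $k=0$ it means that $\operatorname{curl}\mathbf E=0$ and $\operatorname{div}(a\mathbf E)=0$, with decay at infinity. Write

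$$\mathbf E=\frac{l\,g(r)}{ra}Y\mathbf n+\frac{f(r)}r\nabla_SY,\qquad\chi=f'-\frac{lg}{ra}.$$

Then

$$\operatorname{curl}\mathbf E=\frac\chi r\,\mathbf n\times\nabla_SY,\qquad\operatorname{curl}\operatorname{curl}\mathbf E=-\frac{l(l+1)\chi}{r^2}Y\mathbf n-\frac{\chi'}r\nabla_SY .$$

In both cases the equations become

$$rf'=l\Big(\frac1a-\frac{k^2r^2}{l(l+1)u}\Big)g,\qquad rg'=(l+1)af-g. \tag{4.1}$$

Where $\varepsilon=1$, the function $g$ satisfies the spherical Bessel equation. Denoting by $h_l$ the spherical Hankel function of the first kind, we obtain the following statement.

LEMMA 4.1. *For real $k$, a point $\lambda\notin\sigma_1$ is an eigenvalue of $\hat A(k)$ in $V_l$ if and only if (4.1) has a nonzero solution with $f,g\in L_2(0,1)$ such that, for $r\ge1$, $g$ is proportional to $h_l(kr)$ (to $r^{-l-1}$ if $k=0$). Such a solution gives $2l+1$ linearly independent eigenfunctions.*

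Suppose in addition that $\varepsilon=1$ for $r\le r_0$, where $1/2\le r_0<1$. In this core $g$ is proportional to $j_l(kr)$, or to $r^l$ if $k=0$. Since $(rg)'=(l+1)uf$ in vacuum, for large $l$ the conditions of the lemma take the form

$$g(r_0)=p_-uf(r_0),\qquad g(1)+p_+uf(1)=0, \tag{4.2}$$

where $p_\pm$ do not depend on $\lambda$. If $k=0$, then $p_-=1$ and $p_+=1+1/l$ for every $l$. For fixed $k>0$, the large-order asymptotics and recurrences of Bessel functions [3, §2.4] give

$$xj_l'(x)/j_l(x)=l+o(1),\qquad xh_l'(x)/h_l(x)=-l-1+o(1)$$

uniformly on $[k/2,k]$. Hence $p_\pm\to1$ as $l\to\infty$, uniformly in $r_0$.

**5. Rapidly layered shells.** We consider two cases:

(a) $1\in J$ and $k=0$;

(b) $1\notin J$ and $k\ge0$ is fixed.

Let $c$ be an admissible control on $[0,T]$, extended by zero. Put $s_-=-1$ and $s_+=lT+1$. Define a smooth path $z:[s_-,s_+]\to\mathbb C\setminus\Omega$ with $z(s_\pm)=1$ and $z=\gamma$ on $[0,lT]$, as follows. In case (a), normalize $\gamma(0)=1$ and take $z=\gamma$. In case (b), attach two end pieces, independent of $l$ and $c$, which leave $J$ tangentially, run in its exterior, and equal 1 near $s_\pm$. In both cases $z'\neq0$ wherever $z\in J$.

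Introduce the slow variable $t=s/l$ and set

$$w(s)=1+\big(\mathcal Rc(s/l)\big)(s),\qquad r(s)=\exp\Big(-\frac1{l^2}\int_s^{s_+}w\,ds'\Big),\qquad\varepsilon(r(s))=z(s). \tag{5.1}$$

Put $\varepsilon=1$ for $r\le r_0:=r(s_-)$ and for $r\geq1$. Since $1/2\le w\le3/2$, this is a Lipschitz permittivity whose range is the path $z$, and $r_0\to1$ as $l\to\infty$. In case (b) it is of class $C^1$.

In the variable $t$, system (4.1) reads

$$f_t=w\Big(\frac1a-e\Big)g,\qquad g_t=waf+\frac wl(af-g),\qquad e=\frac{k^2r^2}{l(l+1)u}. \tag{5.2}$$

In case (a), $e=0$. In case (b), $1/u\in\mathcal A$ and $\|e\|=O(l^{-2})$. Solve (5.2) with $(f,g)=(1,p_-u)$ at $s_-$, and define

$$D_l[c]=(g+p_+uf)\big|_{s=s_+}.$$

This function is holomorphic in $\Omega$. By (4.2), its zeros are exactly the points of $\Omega$ that are eigenvalues in $V_l$.

The coefficient $1/a$ is unbounded as $\lambda$ approaches $J$. We must nevertheless average (5.2) in a norm that controls the behavior up to $J$.

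PROPOSITION 5.1. *For large $l$ we have $D_l[c]\in\mathcal A$, and $\|D_l[c]-D[c]\|\to0$ as $l\to\infty$. The convergence is uniform over admissible controls in a bounded subset of $C^1([0,T];\mathcal A)$.*

*Proof.* The constants below do not depend on $l$ or on the control in this subset.

*Step A. A Cauchy estimate.* Let $I\subset[s_-,s_+]$ be an interval of length 1 or 2 with integer endpoints. If $v\in C^{1/2}(I)$ vanishes at the endpoints, then

$$\Big\|\int_I\frac{v(s)\,ds}{z(s)-\lambda}\Big\|\le C\|v\|_{C^{1/2}(I)}. \tag{5.3}$$

To see this, note that up to translation only finitely many restrictions $z|_I$ occur. A partition of unity reduces the estimate to pieces on which $z$ either stays away from $\overline\Omega$ or is a simple regular arc. The first case is immediate. In the second, the density vanishes at the ends of the arc, so the derivative of the Cauchy integral is at most $C\|v\|_{C^{1/2}}\operatorname{dist}(\lambda,\text{arc})^{-1/2}$. The arc avoids $\Omega$, so this is at most $C\|v\|_{C^{1/2}}\operatorname{dist}(\lambda,J)^{-1/2}$. The Hardy–Littlewood criterion for Hölder continuity gives (5.3).

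*Step B. A primitive of the singular coefficient.* Put

$$\kappa(s)=\frac{w(s)}{z(s)-\lambda}-c(s/l),\qquad\tau_j(s)=\max(0,1-|s-j|),\qquad K_j=\int_{s_-}^{s_+}\tau_j\kappa\,ds .$$

Let $1\le j\le lT-1$. If the slow variable is frozen at $j/l$, then $\kappa$ is periodic on the support of $\tau_j$ and has mean $\mathcal C(1+\mathcal Rc)-c=0$. Its integral against $\tau_j$ then vanishes. Freezing changes $w$ by $O(1/l)$ in $C^{1/2}[j-1,j+1]$, and changes $c$ by $O(1/l)$ in $\mathcal A$. Hence $\|K_j\|\le C/l$ by (5.3). The same estimate bounds $K_0$ and $K_{lT}$ by $C$, so

$$\sum_{j=0}^{lT}\|K_j\|\le C. \tag{5.4}$$

Define

$$\varphi(s)=\frac1l\Big(\int_{s_-}^s\kappa\,ds'-K_{-1}\Big),\qquad\text{so that}\quad\varphi_t=\frac wa-c .$$

The mean of $l\varphi$ over $I_j=[j,j+1]$ is $K_0+\dots+K_j$ (zero for $j=-1$), and is bounded by (5.4). If $\xi\in L_2(I_j)$ has mean zero, its primitive $v=\int_j^s\xi$ vanishes at both endpoints and satisfies $\|v\|_{C^{1/2}}\le C\|\xi\|_{L_2}$. Also $\int\xi\,l\varphi\,ds=-\int v\kappa\,ds$. Using (5.3), we obtain

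$$\Big\|\int_{I_j}\xi\varphi\,ds\Big\|\le\frac Cl\|\xi\|_{L_2(I_j)}\qquad\text{for all }\xi\in L_2(I_j). \tag{5.5}$$

For functions of $t\in[-1/l,T+1/l]$ and $\lambda\in\Omega$, introduce the norms

$$N_p(B)=\sup_\lambda\|B(\cdot,\lambda)\|_{L_p(dt)}+\sup_{\lambda\ne\lambda'}\frac{\|B(\cdot,\lambda)-B(\cdot,\lambda')\|_{L_p(dt)}}{|\lambda-\lambda'|^{1/2}} .$$

Apply duality in (5.5) for fixed $\lambda,\lambda'$, sum the squares over $j$, and use $dt=ds/l$. Together with the Cauchy–Schwarz inequality, this gives

$$N_2(\varphi)\le C/l,\qquad N_1(\varphi)+N_1(\varphi^2)\le C/l. \tag{5.6}$$

In case (a), the values $\varphi(s_\pm)$ have logarithmic singularities at $\lambda=1$. The factor $u$ removes them. Indeed,

$$\frac u{z-\lambda}=1-\frac{z-1}{z-\lambda},$$

and $\tau_{-1}(z-1)$ vanishes at both ends of $[-1,0]$. Thus $\|uK_{-1}\|\le C$ by (5.3), and likewise $\|uK_{lT+1}\|\le C$. With (5.4) this yields

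$$\|u\varphi(s_\pm)\|\le C/l. \tag{5.7}$$

*Step C. Change of unknowns.* Put

$$\psi(t)=\int_{-1/l}^t\big(wa-b-\mu(c)\big)dt' .$$

With the slow variable frozen, the mean of $wa$ over a period is $b+\mu(c)$. Each complete period therefore contributes $O(l^{-2})$ to $\psi$, and the remaining pieces contribute $O(1/l)$. Hence $\max_t\|\psi(t)\|\le C/l$.

For $F=f-\varphi g$ and $G=g-\psi F$, system (5.2) gives

$$F_t=(c-we)g-\varphi g_t,\qquad G_t=\big(b+\mu(c)\big)F+(g_t-waF)-\psi F_t,$$

where

$$g=G+\psi F,\qquad g_t-waF=wa\varphi g+\frac wl(aF+a\varphi g-g).$$

This is (3.1) with an additional coefficient matrix $\tilde B$. Each term of $\tilde B$ contains one of the factors $\varphi,\psi,e,1/l$, and contains $\varphi$ at most twice. Its other factors are bounded in $\mathcal A$ uniformly in $t$. By (5.6), $N_1(\tilde B)\le C/l$.

Let $U(B)$ be the transfer matrix of a linear system with coefficient matrix $B\in L_1(dt)$. The series of successive approximations shows that the first two derivatives of $U$ are bounded on bounded subsets of $L_1$. Apply the identity

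$$U(B+\tilde B)-U(B)=\int_0^1U'(B+\theta\tilde B)\tilde B\,d\theta$$

at two points $\lambda,\lambda'$ and subtract. It follows that this difference has norm at most $CN_1(\tilde B)$ in $\mathcal A$. For (3.1), the two end intervals of length $1/l$ contribute $O(1/l)$. Thus the transfer matrix for $(F,G)$ is $M[c]+O(1/l)$ in $\mathcal A$.

Finally, the initial values are $F=1-p_-u\varphi(s_-)$ and $G=p_-u$, while

$$D_l[c]=\Big[\big(1+p_+u\varphi\big)(G+\psi F)+p_+uF\Big]_{s=s_+}.$$

The assertion follows from (5.7) and $p_\pm\to1$. ∎

**6. Spectrum of the operator.** We can now prescribe the eigenvalues inside $J$.

THEOREM 6.1. *Let $J$ be a smooth Jordan curve other than a circle, with interior $\Omega$, and suppose that 1 is not an interior point of its convex envelope. Assume either that (a) $1\in J$ and $k=0$, or that (b) $1\notin J$ and $k\ge0$. Let $Z\in\mathcal A$. For every sufficiently large $l$ there is a layered ball with Lipschitz permittivity such that $\Omega$ is a hole of $\sigma_1$, and a point of $\Omega$ is an eigenvalue of $\hat A(k)$ in $V_l$ exactly when it is a zero of $Z$.*

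*In particular, for $Z=0$ every point of $\Omega$ is an eigenvalue of geometric multiplicity at least $2l+1$.*

*In case (a), $\sigma_1=J$. In case (b), $\varepsilon\in C^1$ and $\sigma_1$ consists of $J$ and two paths joining it to 1. If $J$ lies in the open upper half-plane, one can have $\operatorname{Im}\varepsilon\ge0$.*

*Proof.* By Proposition 3.2, there is $\delta>0$ such that, on the ball $\mathcal B=\{X:\|X\|\le\delta\}$, the controls $c_X$ are admissible and $\|D[c_X]-X\|\le\delta/3$. By Proposition 5.1, for all large $l$ we have $\|D_l[c_X]-D[c_X]\|\le\delta/3$ on $\mathcal B$. Multiplying $Z$ by a positive constant, assume that $\|Z\|\le\delta/3$. Then

$$\Theta(X)=X-D_l[c_X]+Z$$

maps $\mathcal B$ into itself.

The set $\mathcal B$ is convex and compact in the uniform norm, and $\Theta$ is continuous in this norm. Indeed, let $X_n\to X$ uniformly in $\mathcal B$. By Proposition 3.2 and Lemma 2.1, the corresponding functions $w$ and $r$ in (5.1) converge uniformly. Continuous dependence for (5.2) gives $\Theta(X_n)(\lambda)\to\Theta(X)(\lambda)$ at each $\lambda\in\Omega$. The convergence is uniform because $\mathcal B$ is equicontinuous.

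Schauder's theorem gives a fixed point, for which $D_l[c_X]=Z$. The permittivity (5.1) has the required properties. For the last assertion, choose the end pieces of $z$ in the closed upper half-plane. ∎

Now consider a layered ball whose permittivity takes values on a circle $|\varepsilon-\lambda|=\rho$. We show that the center $\lambda$ is not in the static spectrum. Otherwise, by Section 4, it is an eigenvalue in some $V_l$. For the corresponding solution of (4.1), put

$$\mathcal I(r)=r^2\big((l+1)\rho^2|f|^2-l|g|^2\big).$$

Since $1/a=\bar a/\rho^2$, the mixed terms cancel on differentiation, and

$$\mathcal I'(r)=2(l+1)\rho^2r|f|^2\ge0 .$$

At $r=1$ we have $g=-(1+1/l)uf$, $|u|=\rho$, and $f\ne0$. Hence $\mathcal I(1)=-(1+1/l)\rho^2|f(1)|^2<0$. It follows that $l|g(r)|^2\ge|\mathcal I(1)|/r^2$ for $r<1$, which contradicts $g\in L_2(0,1)$.

The spectrum of $\hat A(0)$ lies in the convex envelope of $\sigma_1$ [12, Theorem 5.3]. Combining this inclusion with Theorem 6.1(a) and the argument just given, we obtain the following result.

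THEOREM 6.2. *Let $J$ be a smooth convex Jordan curve through 1. There is a layered ball with Lipschitz permittivity for which $\sigma_1=J$ and the spectrum of $\hat A(0)$ equals the convex envelope of $J$ if and only if $J$ is not a circle.*

For example, the ellipse $1+\frac12\sin\vartheta+i(1-\cos\vartheta)$ gives a passive medium with $\operatorname{Re}\varepsilon\ge1/2$ whose static spectrum is a solid ellipse.

It remains to examine the low-frequency limit. Denote the spectrum by $\sigma(\hat A(k))$. Let $\Lambda$ be the set of limits of sequences $\lambda_n\in\sigma(\hat A(k_n))$ with $k_n>0$ and $k_n\to0$.

THEOREM 6.3. *The following statements hold for every layered ball.*

(i) *For each $\lambda_0\notin\sigma_1$, the operator $\hat A(k)-\lambda_0$ is invertible for all sufficiently small $k>0$.*

(ii) *The set $\Lambda$ has no accumulation points outside $\sigma_1$.*

(iii) *The spectra $\sigma(\hat A(k))$ converge to $\sigma(\hat A(0))$ in the Hausdorff metric as $k\to0+$ if and only if $\hat A(0)$ has no filled hole.*

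*Proof.* (i) The kernel of $\hat A(0)-\lambda_0$ lies in a finite sum of spaces $V_l$. On the orthogonal complement of this sum the operator is injective and has index zero. It is therefore invertible there, and remains so for small $k$.

Fix one of these $V_l$. Suppose that $\lambda_0$ is an eigenvalue in $V_l$ both for $k=1$ and for $k=-1$. System (4.1) depends only on $k^2$, so Lemma 4.1 gives two solutions $(f_\pm,g_\pm)$ of the same system. By Liouville's formula,

$$f_+g_--f_-g_+=\mathrm{const}/r .$$

The left side is integrable on $(0,1)$, so the constant is zero and the solutions are proportional. This is impossible, since $h_l(r)$ and $h_l(-r)$ are linearly independent. Thus $\hat A(k)-\lambda_0$ is invertible on $V_l$ for some $k$. By the analytic Fredholm theorem it is invertible for all $k$ outside a closed discrete set, which proves (i).

(ii) Let $\lambda_0\notin\sigma_1$. Choose $\hat K$ of finite rank such that $\hat A(0)-\lambda_0+\hat K$ is invertible. Near $(0,\lambda_0)$, the operator $\hat A(k)-\lambda$ fails to be invertible exactly at the zeros of the holomorphic function

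$$d(k,\lambda)=\det\big(I-(\hat A(k)-\lambda+\hat K)^{-1}\hat K\big).$$

By (i), $d$ is not identically zero. Write $d=k^nd_1$, where $d_1(0,\cdot)$ is not identically zero. Every point of $\Lambda$ near $\lambda_0$ is a zero of $d_1(0,\cdot)$, and these zeros are isolated.

(iii) By (ii), a filled hole of $\hat A(0)$ contains points outside $\Lambda$, so convergence fails. Conversely, suppose that no hole is filled. Then each point of $\sigma(\hat A(0))$ either belongs to $\sigma_1$, and hence to all the spectra, or is isolated. Isolated parts of the spectrum persist under small perturbations, and the spectrum is upper semicontinuous [7, Ch. IV, §3]. By compactness, these facts give Hausdorff convergence. ∎

For the balls of Theorem 6.2, statement (i) and the analytic Fredholm theorem show that the spectrum at every sufficiently small $k>0$ consists of $J$ and an at most countable set. Its area is zero, whereas at $k=0$ it equals the area enclosed by $J$.

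**7. Discussion and conclusions.** The convex envelope bound of [12] is attained by a single passive scatterer whose essential spectrum is only a curve. Hölder continuity, isotropy, passivity, and spherical symmetry together do not make the rest of the spectrum discrete. In the examples, all media $1+(\varepsilon-1)/(1-\lambda)$ with $\lambda\in\Omega$ support a field without sources. This does not contradict the uniqueness theorems, because each of these rescaled media has gain somewhere.

Lemma 5.1 of [12] should in general be replaced by upper semicontinuity of the spectrum. For layered balls, Theorem 6.3 gives the exact condition for full convergence. Upper semicontinuity is all that the choice of iteration parameters in [12] requires, so the iteration methods proposed there are not affected.

The construction uses many layers in a thin shell, and we give no numerical bound on their number. The scatterer depends on the prescribed wavenumber. We have not proved that the permittivity can be chosen infinitely smooth. It also remains open whether, for a body without spherical symmetry, a permittivity whose range is a circle can have the whole disk as its static spectrum.
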